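# An Instance-Optimal Alternating Estimator for Dense High-Dimensional Multi-Response Regression with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-response regression, $n$ samples of $m$ responses share $p$ coefficients, and the noise is correlated across responses in an unknown way. Existing guarantees for alternating minimization hold up to constants. They also need $n$ to exceed both $m$ and the effective number of coefficients, although the data contain $mn$ equations. For i.i.d. Gaussian designs with $m\neq n$, we determine the best achievable error for all $p$ from $\min(m,n)$ times a polylogarithmic factor up to nearly $mn$. The answer is a function $\mathsf R_E(p)$ of the singular values of the noise matrix $E$.

A polynomial-time alternating algorithm, which knows nothing about the noise and does not resample, reaches squared error $\mathsf R_E((1+\epsilon)p)$ with high probability, up to a geometrically decaying term. This holds for every noise matrix independent of the design. Under a convex constraint, $p$ can be replaced by any upper bound on the squared Gaussian width that lies in the same range.

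Conversely, suppose that the coefficients are unconstrained and that the noise is rotationally invariant with a Gaussian component, which may be polynomially small. Then no estimator beats $\mathsf R_E((1-\epsilon)p)$, even with unlimited computation and knowledge of the noise law. This covers Gaussian noise whose covariance has known eigenvalues and unknown eigenvectors. The two bounds meet because of a monotonicity law for singular values, whose analogue for independent noise entries is false.

## 1 Introduction

We study the pooled multi-response model

$$y_i=X_i\theta_*+\eta_i\in\mathbb R^m,\qquad i=1,\dots,n,\tag{1}$$

where $X_i\in\mathbb R^{m\times p}$ and the covariance $\Sigma_*$ of $\eta_i$ is unknown. Placing the samples side by side gives $Y=\mathcal X\theta_*+E\in\mathbb R^{m\times n}$. We regard $\mathcal X$ as an $M\times p$ matrix, where $M=mn$.

Alternating minimization (AltMin) estimates $\Sigma_*$ from the residuals, refits $\theta$ by generalized least squares, and repeats. Jain and Tewari [1] analyzed it with fresh samples in each round, and Chen and Banerjee [2] treated a variant for general norms. Chen and Banerjee [3] then removed the resampling. They obtained the known-covariance rate $w/\sqrt{n\operatorname{Tr}\Sigma_*^{-1}}$ up to a constant, where $w$ is a Gaussian width. Their result requires

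$$n\gtrsim \operatorname{cond}(\Sigma_*)^2\max\{w^4/m,\ m^3/w^2,\ m^2\}.$$

In that range $\Sigma_*$ can be learned accurately. Their experiments, however, succeed with far fewer samples, and they show a gap to the oracle that widens with $m$. This leaves a basic question. When the covariance cannot be learned and the coefficients use up a constant fraction of the equations, what is the smallest possible error, and can an efficient method reach it despite the non-convexity?

We answer this question for i.i.d. Gaussian designs. Let the singular values of $E$ evolve under a deterministic repulsion, and let $\Phi_E(t)$ be the squared norm of the force at time $t$ (Definition 1). Define $\mathsf R_E(p)$ as the first $t$ at which $t\,\Phi_E(t)\ge p$. For $p$ in the range stated in the abstract, we prove

$$\|\hat\theta-\theta_*\|^2\le \mathsf R_E((1+\epsilon)p)+\text{(geometrically decaying term)}\qquad\text{(Algorithm 1)},\tag{2}$$

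$$\|\hat\theta-\theta_*\|^2> \mathsf R_E((1-\epsilon)p)\qquad\text{(any estimator)}.\tag{3}$$

The first bound holds with high probability for every noise matrix, and it extends to convex constraints. The second holds with probability $1-\epsilon$ for unconstrained coefficients drawn from a wide prior, under rotationally invariant noise with a small Gaussian component.

The closest earlier work outside the AltMin literature concerns two related problems.

* For noise with i.i.d. entries, Bean, Bickel, El Karoui and Yu [4] derived the analogous equation, with classical Fisher information, for optimal convex M-estimation under log-concave noise.
* Projecting out the range of $\mathcal X$ turns (1) into a matrix sensing problem for $E$. Maillard et al. [5] predicted the Bayes error for a Wishart prior and proposed a message passing algorithm. Xu et al. [6] proved an asymptotic variational formula for the Bayes error under known invariant priors with strongly convex potentials. For low-rank matrices, Romanov and Gavish [7] gave numerical evidence that message passing comes close to the dimension-counting limit, and conjectured that this limit is tight.

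Our results go further in three ways. First, the upper bound needs no prior and no spectral regularity, and it is non-asymptotic. Second, one efficient algorithm matches the information-theoretic limit for all noise spectra at once, in the sense of (2) and (3). We know of no earlier result of this kind. Third, we identify the reason: $t\Phi_E(t)$ is always nondecreasing.

Relative to [3], we pay with a Gaussian design, a convex constraint and a modified algorithm. Our lower bound does not cover constrained coefficients.

Section 2 describes the method, Section 3 states the guarantees, Section 4 gives examples, and Section 5 concludes. The proofs are in the supplementary material.

## 2 Strategy and Algorithm

The design law is unchanged by transposing all $m\times n$ matrices, so we assume $m<n$ throughout. The square case is excluded, although dropping one sample removes it. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\operatorname{sv}(E)$ for the singular values in increasing order. The letter $C$ denotes absolute constants.

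The following heuristic explains the form of the answer. If the design were resampled, an iterate with squared error $t$ would have residual $E+\sqrt tG$, with $G$ standard Gaussian. A step along the score of that residual would have squared error $p/J(t)$, where $J(t)$ is its Fisher information. The iteration therefore improves until $tJ(t)$ falls to $p$. Three obstacles remain.

**The score is unknown.** On $\mathcal W=\{0<x_1<\dots<x_m\}$, define

$$\mathcal V(x)=(n-m)\sum_i\log x_i+\sum_{i<j}\log(x_j^2-x_i^2).\tag{4}$$

This concave function is, up to a constant, the log-volume of the matrices with singular values $x$. For $\lambda>0$, put

$$h_\lambda(y)=\operatorname*{argmax}_{x\in\mathcal W}\Big\{\lambda\mathcal V(x)-\tfrac12\|x-y\|^2\Big\}-y,\qquad 
\mathsf S_\lambda\big(O_1\operatorname{diag}(y)O_2^T\big)=\frac{O_1\operatorname{diag}(h_\lambda(y))O_2^T}{\|h_\lambda(y)\|},\tag{5}$$

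where the argument of $\mathsf S_\lambda$ is written as a thin singular value decomposition. The map $\mathsf S_\lambda$ multiplies the residual by a weight matrix computed from the residual covariance. It is our $\Sigma$-step. The weights are a smoothed form of the eigenvalue correction of Stein [8] and Ledoit–Péché [9].

**The data are reused.** We add a memory term, as in approximate message passing [10, 11, 12]. General finite-sample theory for Lipschitz maps covers $o(\log M)$ iterations [13], and longer horizons are known for particular problems [14]. We need more iterations and a map that is not Lipschitz. We therefore inject small Gaussian perturbations and read the correction coefficients from them. This borrows from Monte Carlo divergence estimation [15] and from noise addition in adaptive data analysis [16].

**The iteration might stop too early.** For i.i.d. $\pm1$ noise, $tJ(t)/M$ tends to $1$ as $t\to0$ and as $t\to\infty$, and it is smaller in between. An iteration can stall in this dip although better estimates exist. Lemma 1 shows that singular values never produce such a dip.

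---

**Algorithm 1** Alternating estimation with a spectral score

**Input:** $Y$, $\mathcal X$, a closed convex set $\mathcal K$ with projection $\Pi$, parameters $\epsilon,d,T$, a start $\theta_0$ and a radius $\rho_0$.

Set $\gamma=\epsilon/40$, $\rho_t=(1-\gamma)^t\rho_0$, $\tau_t=\rho_t/((1+4\gamma)\sqrt d)$, $o_0=0$ and $\Psi_{-1}=0$.

For $t=0,\dots,T-1$:

1. Draw independent standard Gaussian $B_t,B_t'\in\mathbb R^{m\times n}$ and $b_t\in\mathbb R^p$.
2. Set $\hat E_t=Y-\mathcal X\theta_t+o_t\Psi_{t-1}+\gamma\rho_t(B_t+B_t')$.
3. ($\Sigma$-step) Set $\Psi_t=\mathsf S_\lambda(\hat E_t)$ with $\lambda=\gamma^4\rho_t^2$.
4. Set $a_{tj}=\langle B_j,\Psi_t\rangle/(\gamma\rho_j)$ for $j\le t$, and $\mu_t=\sum_{j\le t}a_{tj}$. If $\mu_t<1/\tau_t$, **return** $(\theta_t,\rho_t)$.
5. ($\theta$-step) Set $\theta_{t+1}=\Pi\big(\mu_t^{-1}(\mathcal X^T\Psi_t+\sum_{j\le t}a_{tj}\theta_j)+\gamma\tau_tb_t\big)$.
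6. Set $o_{t+1}=\langle b_t,\theta_{t+1}-\theta_t\rangle/(\gamma\mu_t\tau_t)$.

**Return** $(\theta_T,\rho_T)$.

---

Besides matrix products, each round uses one singular value decomposition, one logarithmic barrier problem in $m$ variables, and one projection. We treat these standard operations as exact.

## 3 Statistical Guarantees

### 3.1 Preliminaries

**Definition 1 (flow, effective sample size and risk).** Let $x(t)$ solve $\dot x=\frac12\nabla\mathcal V(x)$ with $x(0)=\operatorname{sv}(E)$. For $t,d>0$, put

$$\Phi_E(t)=\|\nabla\mathcal V(x(t))\|^2,\qquad \mathsf N_E(t)=t\,\Phi_E(t),\qquad \mathsf R_E(d)=\inf\{t>0:\mathsf N_E(t)\ge d\},$$

with $\inf\emptyset=\infty$. We also use a vector of singular values as the subscript.

The flow is the noiseless version of the Dyson motion of singular values [17, 18]. The quantity $\Phi_E$ is a finite-dimensional form of free Fisher information [19, 20].

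**Definition 2 (width).** Let $w=\mathbb E\sup_{u\in\mathcal C}\langle g,u\rangle$, where $g\sim N(0,I_p)$ and $\mathcal C=\operatorname{cone}(\mathcal K-\theta_*)\cap\mathbb S^{p-1}$. Always $w^2\le p$.

We make two assumptions.

**(A1)** The entries of $\mathcal X$ are i.i.d. $N(0,1)$ and independent of $(E,\theta_*,\theta_0,\rho_0)$.

**(A2)** The set $\mathcal K$ is closed and convex, and it contains $\theta_*$. An example is $\{f\le f(\theta_*)\}$ for a convex $f$.

**Lemma 1 (monotonicity).** *For every $E$, the function $\Phi_E$ is nonincreasing, while $\mathsf N_E$ is nondecreasing and at most $m(n-1)$. Consequently, for $t>0$ we have $\mathsf N_E(t)\ge d$ if and only if $t\ge\mathsf R_E(d)$. Also, $\mathsf R_E(d)/d$ is nondecreasing in $d$.*

**Remark:** The proof shows that every gap between singular values shrinks relative to $\sqrt t$. Biane's description of free convolution with a semicircle law [21] suggested this statement. Our proof is a finite-dimensional maximum principle.

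### 3.2 Error Bound for Arbitrary Noise and Initialization

**Lemma 2 (the $\Sigma$-step).** *Let $s>0$, $K\ge1$, $0<\delta\le\frac14$ and $\lambda=\delta^2s^2$. Suppose that $E$ is fixed and $\mathsf N_E(s^2)\ge64\delta^{-6}(m+K)$. Then a standard Gaussian matrix $G$ satisfies, with probability at least $1-2e^{-K}$,*

$$\langle\mathsf S_\lambda(E+sG),G\rangle\ge(1-2\delta)\sqrt{\mathsf N_E(s^2)}.$$

**Theorem 1 (upper bound).** *Assume (A1), (A2), $\epsilon\in(0,1)$ and $\|\theta_0-\theta_*\|\le\rho_0$. Let*

$$\max\Big\{w^2,\ C\epsilon^{-20}\big(m+T^3\log^3(M+p)\big)\Big\}\le d\le M.$$

*Conditionally on any $E$, with probability at least $1-M^{-5}$, the output $(\hat\theta,\hat\rho)$ of Algorithm 1 satisfies*

$$\|\hat\theta-\theta_*\|^2\le\hat\rho^2\le\max\Big\{\mathsf R_E((1+\epsilon)d),\ (1-\epsilon/40)^{2T}\rho_0^2\Big\}.\tag{6}$$

**Remark:** The noise may be heavy-tailed, singular, or dependent across samples. A poor start costs only logarithmically many rounds. The algorithm also certifies its own accuracy through $\hat\rho$. We have not optimized the powers of $\epsilon$ and $T$.

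### 3.3 A Matching Lower Bound

A random matrix is *invariant* if its law is unchanged by left and right multiplication by orthogonal matrices.

**Theorem 2 (lower bound).** *Assume (A1), and let $\epsilon\in(0,1)$, $\sigma>0$ and $\kappa\ge2$. Let $E=E_0+\sigma G$, where $E_0$ is invariant, $G$ is an independent standard Gaussian matrix, and $\mathbb P(\|E_0\|>\kappa\sigma)\le\epsilon/4$. Suppose that*

$$Cm\big(\epsilon^{-1}\log(\kappa M)\big)^{C}\le p\le m(n-1).$$

*Draw $\theta_*\sim N(0,\sigma^2\kappa^2M^2I_p)$ independently. Then every estimator $\hat\theta(Y,\mathcal X)$, including one that knows all these laws, satisfies*

$$\mathbb P\Big(\|\hat\theta-\theta_*\|^2\le\mathsf R_E((1-\epsilon)p)\Big)\le\epsilon.\tag{7}$$

**Remark:** Two choices of $E_0$ are of particular interest.

* Let $E_0$ be a random two-sided rotation of any fixed nonzero matrix, and take $\sigma$ polynomially small relative to it. The estimator in (7) then knows the singular values of the noise almost exactly. This is the sense in which Algorithm 1 is instance-optimal.
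* Let the noise be Gaussian with covariance $O\Sigma O^T$, where $O$ is Haar and $\Sigma\succ0$. Theorem 2 applies with $\sigma^2=\lambda_{\min}(\Sigma)$, $E_0=O(\Sigma-\sigma^2I)^{1/2}Z$ for a standard Gaussian $Z$, and $\kappa=2\sqrt{M\operatorname{cond}(\Sigma)}$. By averaging, (7) holds for some fixed $\theta_*$ and some fixed covariance with the eigenvalues of $\Sigma$.

Theorems 1 and 2 match up to a factor $1\pm\epsilon$ in the number of coefficients. This form allows for phase transitions, where $\mathsf R_E$ changes abruptly. The next section includes a regime in which the errors themselves match.

## 4 Examples

**Corollary 1 (exact minimax error).** *Fix $c\in(0,\frac12)$ and $\epsilon\in(0,1)$. Assume (A1), and let $M\to\infty$ with $c\le p/M\le1-c$. Suppose that $\|\theta_*\|\le M^3$ and that the $\eta_i$ are i.i.d. $N(0,\Sigma_*)$, with the eigenvalues of $\Sigma_*$ in $[c,1/c]$. The number of responses may be smaller or larger than the number of samples. Put $r_*=\mathsf R_{\bar x}(p)$ with $\bar x=\mathbb E\operatorname{sv}(E)$.*

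*(a) With $\mathcal K=\mathbb R^p$ and parameters depending only on $c,\epsilon,m,n,p$, Algorithm 1 has squared error at most $(1+\epsilon)r_*$ with probability $1-o(1)$, uniformly over $\theta_*$ and $\Sigma_*$.*

*(b) For every estimator and every such list of eigenvalues, there are a $\theta_*$ and a $\Sigma_*$ with these eigenvalues for which the squared error exceeds $(1-\epsilon)r_*$ with probability at least $1-\epsilon-o(1)$.*

**Corollary 2 (explicit bounds).**

*(a) Let $0\le r<m$ and $D=(m-r)(n-r-1)$, and let $E_{(r)}$ be a best rank-$r$ approximation of $E$. For $d<D$,*

$$\mathsf R_E(d)\le\frac{d}{D-d}\cdot\frac{\|E-E_{(r)}\|^2}{D}.$$

*(b) Let $S=EE^T/n$ and $n'=(n-m)^2/n$. Then $\Phi_E(t)\ge n'\operatorname{Tr}(S+tI)^{-1}$. If $S\succ0$ and $d<n'$, then*

$$\mathsf R_E(d)\le\frac{d}{(n'-d)\operatorname{Tr}S^{-1}}.$$

**Remark:** Under the conditions of Theorem 1, part (b) gives the form of the oracle rate in [3], with $S$ in place of $\Sigma_*$ and $d$ in place of $w^2$. Its leading constant is close to one once $n\gg m+d$, whatever the condition number. If $\Sigma_*$ has rank $r$, part (a) shows that the first term of (6) vanishes whenever $(1+\epsilon)d<D$. For unconstrained coefficients this is essentially the dimension count considered in [7].

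## 5 Conclusions

For Gaussian designs with many unconstrained coefficients, an unknown noise covariance creates no computational gap in the sense of Theorems 1 and 2. An alternating method reaches the optimal error, and knowing the eigenvalues of the covariance would not help. We have not treated non-Gaussian designs, optimality under constraints, or sharp results for $p\lesssim\min(m,n)$. We have not tested the algorithm numerically.

---

# Supplementary Material

## 1 Preliminaries

We use the following standard facts. Differential entropy is written $\mathrm H$.

**(F1) Singular value coordinates [22].** Under $Y=O_1\operatorname{diag}(y)O_2^T$, Lebesgue measure on $\mathbb R^{m\times n}$ is the image of $c_{mn}e^{\mathcal V(y)}\,dy\,dO_1\,dO_2$. Here $y\in\mathcal W$, and $dO_1,dO_2$ are invariant probability measures.

**(F2) Concentration.** The map $\operatorname{sv}$ is 1-Lipschitz in Frobenius norm. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2K}$ with probability at most $e^{-K}$. An $N\times k$ standard Gaussian matrix has mean operator norm at most $\sqrt N+\sqrt k$.

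**(F3) Gradient flows [23].** Since $-\mathcal V$ is closed and convex, the flow exists uniquely from every point of $\overline{\mathcal W}$. It lies in $\mathcal W$ for $t>0$ and is 1-Lipschitz in its starting point. The map $h_\lambda$ is 1-Lipschitz and satisfies $h_\lambda(y)=\lambda\nabla\mathcal V(y+h_\lambda(y))$.

**(F4) Dyson motion [17].** Let $m<n$ and $\operatorname{sv}(E)\in\mathcal W$. The singular values of $E$ plus a standard matrix Brownian motion stay in $\mathcal W$ and solve $dy=dW+\frac12\nabla\mathcal V(y)\,dt$, where $W$ is a standard Brownian motion in $\mathbb R^m$.

**(F5) Score identities [24].** Let $X$ be a bounded random vector plus an independent $N(0,\Gamma)$ vector with $\Gamma\succ0$. Let $\xi$ be minus the gradient of its log-density, evaluated at $X$. Then

$$d\,\mathrm H(X)=\tfrac12\mathbb E\,\xi^T(d\Gamma)\xi,\qquad \mathbb E\|\xi\|^2\le\operatorname{Tr}\Gamma^{-1}.$$

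If $X'=X+\sqrt v\,g\,a$ with an independent $g\sim N(0,1)$, then its score $\xi'$ satisfies

$$\langle a,\xi'\rangle=\mathbb E[\langle a,\xi\rangle\mid X']=\mathbb E[g/\sqrt v\mid X'].$$

## 2 Deterministic Analysis

Write $\mathcal V(x)=\sum_\alpha k_\alpha\log\langle\alpha,x\rangle$. The *roots* $\alpha$ are the vectors $e_i$, with $k_\alpha=n-m$, and $e_j\pm e_i$ for $i<j$, with $k_\alpha=1$. Put

$$\mathcal H=-\nabla^2\mathcal V=\sum_\alpha \frac{k_\alpha\,\alpha\alpha^T}{\langle\alpha,x\rangle^2}.$$

Then $\mathcal Hx=\nabla\mathcal V$ and $\langle x,\nabla\mathcal V\rangle=m(n-1)$. In particular $\nabla\mathcal V\ne0$, so (5) is well defined almost everywhere. We also have the classical Calogero–Moser identity

$$\|\nabla\mathcal V(x)\|^2=\sum_\alpha\frac{k_\alpha^2\|\alpha\|^2}{\langle\alpha,x\rangle^2}\ \ge\ \operatorname{Tr}\mathcal H.\tag{S.1}$$

To check it, put $u_i=x_i^2$, square $\partial_i\mathcal V=(n-m)/x_i+\sum_{j\ne i}2x_i/(u_i-u_j)$, and sum over $i$. The mixed terms containing $n-m$ cancel by antisymmetry. The other mixed terms cancel because $\sum_{\rm cyc}u_i/((u_i-u_j)(u_i-u_l))=0$. The diagonal terms give (S.1).

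**Proof of Lemma 1.** We have $\Phi_E'=-\nabla\mathcal V^T\mathcal H\nabla\mathcal V\le0$. For the claims about $\mathsf N_E$, (F3) lets us assume $x(0)\in\mathcal W$ and pass to the limit.

Set $v(t)=x(t)-t\nabla\mathcal V(x(t))$. Since $\mathcal Hx=\nabla\mathcal V$,

$$\dot v=-\tfrac12\mathcal Hv,\qquad v(0)=x(0).$$

We claim that $v(t)\in\overline{\mathcal W}$. This cone is the nonnegative orthant in the coordinates $\langle\beta,v\rangle$, where $\beta\in\{e_1,e_2-e_1,\dots,e_m-e_{m-1}\}$.

Fix such a $\beta$ and any $z\in\overline{\mathcal W}$ with $\langle\beta,z\rangle=0$. Reflection in $\beta^\perp$ permutes the roots other than $\beta$ and preserves $k_\alpha$. Pair each root $\alpha\ne\beta$ having $\langle\alpha,\beta\rangle>0$ with its reflection $\alpha'$. Then

$$\langle\alpha',\beta\rangle=-\langle\alpha,\beta\rangle,\qquad \langle\alpha',z\rangle=\langle\alpha,z\rangle\ge0,\qquad 0<\langle\alpha',x\rangle<\langle\alpha,x\rangle.$$

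Hence

$$-\langle\beta,\mathcal Hz\rangle=\sum_{\text{pairs}}k_\alpha\langle\alpha,\beta\rangle\langle\alpha,z\rangle\Big(\frac1{\langle\alpha',x\rangle^2}-\frac1{\langle\alpha,x\rangle^2}\Big)\ge0.$$

In these coordinates, the linear equation for $v$ therefore has nonnegative off-diagonal coefficients. Such an equation preserves the orthant, which proves the claim.

For every root, it follows that

$$\frac{d}{dt}\frac{\langle\alpha,x(t)\rangle}{\sqrt t}=-\frac{\langle\alpha,v(t)\rangle}{2t^{3/2}}\le0.$$

By (S.1), $\mathsf N_E$ is a sum of nondecreasing terms. Also $\mathsf N_E=\langle\nabla\mathcal V,x-v\rangle\le m(n-1)$, because $\langle\nabla\mathcal V,v\rangle\ge0$.

The equivalence follows from monotonicity and continuity. Finally, $\mathsf N_E(ct)\ge c\,\mathsf N_E(t)$ for $0<c<1$, so $\mathsf R_E(cd)\le c\,\mathsf R_E(d)$. ∎

**Lemma S.1 (proximal step and stability).** *Let $t>0$, $\delta\in(0,1)$ and $\lambda=\delta^2t$. Then*

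$$(1-\delta)\sqrt{\mathsf N_E(t)}\le\frac{\|h_\lambda(x(t))\|}{\delta^2\sqrt t}\le\sqrt{\mathsf N_E(t)}.\tag{S.2}$$

*Consequently, for every $E'$,*

$$\sqrt{\mathsf N_{E'}(t)}\ge(1-\delta)\sqrt{\mathsf N_E(t)}-\frac{\|\operatorname{sv}(E)-\operatorname{sv}(E')\|}{\delta^2\sqrt t}.\tag{S.3}$$

*Proof.* Write $x=x(t)$, $h=h_\lambda(x)$ and $\Phi=\Phi_E(t)$. By concavity,

$$\|h\|^2=\lambda\langle\nabla\mathcal V(x+h),h\rangle\le\lambda\langle\nabla\mathcal V(x),h\rangle\le\lambda\sqrt\Phi\,\|h\|.$$

This is the upper bound.

Let $I=\int_t^{t+2\lambda}\Phi_E$. Lemma 1 gives $I\ge t\Phi\log(1+2\delta^2)\ge2\lambda\Phi(1-\delta^2)$. Moving from $x$ to $x(t+2\lambda)$ raises $\mathcal V$ by $I/2$, and the squared displacement is at most $\lambda I/2$. The objective in (5) therefore gains at least $\lambda I/4$.

By concavity, its maximal gain is at most $\lambda\sqrt\Phi\|h\|-\|h\|^2/2$. Comparing the two gives $(\lambda\sqrt\Phi-\|h\|)^2\le\delta^2\lambda^2\Phi$, which is the lower bound. Inequality (S.3) follows from (S.2) and the Lipschitz statements in (F3). ∎

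**Proof of Corollary 2.** Let $k=m-r$, and let $\mathcal V_k$ be the part of (4) that involves only $x_1,\dots,x_k$. Then $\langle x,\nabla\mathcal V_k\rangle=D$. The sum $Q_k(t)=\sum_{i\le k}x_i(t)^2$ satisfies

$$Q_k'=D+\sum_{i\le k<j}\frac{2x_i^2}{x_i^2-x_j^2}\le D.$$

Identity (S.1) also holds for $\mathcal V_k$, with fewer terms. Hence

$$\Phi_E(t)\ge\|\nabla\mathcal V_k\|^2\ge \frac{D^2}{Q_k(t)}\ge\frac{D^2}{\|E-E_{(r)}\|^2+Dt}.$$

This proves (a).

For (b), put $z_i=x_i(0)^2+nt$. Since $D\le kn$, we have $Q_k(t)\le\sum_{i\le k}z_i$ for every $k$. Convexity and summation by parts give

$$\sum_i x_i^{-2}-\sum_i z_i^{-1}\ge\sum_i\frac{z_i-x_i^2}{z_i^2}\ge0.$$

Now use $\Phi_E\ge(n-m)^2\sum_ix_i^{-2}$, from (S.1). The last claim follows from $\operatorname{Tr}(S+tI)^{-1}\ge\operatorname{Tr}S^{-1}/(1+t\operatorname{Tr}S^{-1})$. ∎

## 3 Probabilistic Analysis

### 3.1 The $\Sigma$-step

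**Lemma S.2 (tracking).** *For fixed $E$, we have $\mathbb E\|\operatorname{sv}(E+\sqrt tG)-x(t)\|^2\le mt$.*

*Proof.* By continuity, assume $\operatorname{sv}(E)\in\mathcal W$. By (F4) and Itô's formula, $\|y-x\|^2$ has drift

$$m+\langle y-x,\nabla\mathcal V(y)-\nabla\mathcal V(x)\rangle\le m.$$

Localization and Fatou's lemma finish the proof. ∎

**Lemma S.3 (change of variables).** *Let $\mathcal T$ be a diffeomorphism of $\mathcal W$ onto an open subset of $\mathcal W$. Write $E+sG=O_1\operatorname{diag}(y)O_2^T$, and put*

$$\Psi=O_1\operatorname{diag}(\mathcal Ty-y)O_2^T,\qquad \mathcal J=e^{\mathcal V(\mathcal Ty)-\mathcal V(y)}\,|\det D\mathcal T(y)|.$$

*Then $\mathbb E\big[\mathcal J\exp\big(-\langle\Psi,G\rangle/s-\|\Psi\|^2/(2s^2)\big)\big]\le1$.*

*Proof.* Let $\phi$ be the density of $E+sG$. The expectation equals $\int\phi(Z+\Psi(Z))\,\mathcal J(Z)\,dZ$. By (F1) and the substitution $y'=\mathcal Ty$, this is the probability that $\operatorname{sv}(E+sG)\in\mathcal T(\mathcal W)$. ∎

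**Proof of Lemma 2.** Take $\mathcal Ty=y+h_\lambda(y)$. Its inverse is $x\mapsto x-\lambda\nabla\mathcal V(x)$, so $D\mathcal T=(I+\lambda\mathcal H(\mathcal Ty))^{-1}$.

Put $u=\|h_\lambda(y)\|^2/\lambda=\lambda\|\nabla\mathcal V(\mathcal Ty)\|^2$. Concavity gives $\mathcal V(\mathcal Ty)-\mathcal V(y)\ge u$. By (S.1),

$$\log\det(I+\lambda\mathcal H)\le m\log(1+u/m)\le\sqrt{mu}.$$

Apply Markov's inequality in Lemma S.3, and use $\|\Psi\|=\delta s\sqrt u$. With probability at least $1-e^{-K}$,

$$\langle\mathsf S_\lambda(E+sG),G\rangle\ge\frac1\delta\Big[(1-\delta^2/2)\sqrt u-\sqrt m-\frac K{\sqrt u}\Big].\tag{S.4}$$

Let $N=\mathsf N_E(s^2)$ and $b=\sqrt{m+K}$, so that $b\le\delta^3\sqrt N/8$. By Lemma S.2 and (F2), $\|y-x(s^2)\|\le2sb$ with probability at least $1-e^{-K}$. Then (S.2) and the Lipschitz property of $h_\lambda$ give

$$\sqrt u\ge\delta(1-\delta)\sqrt N-2b/\delta\ge\delta(1-5\delta/4)\sqrt N\ge b.$$

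The right side of (S.4) is thus at least

$$\big[(1-\delta^2/2)(1-5\delta/4)-\delta^2/4\big]\sqrt N\ge(1-2\delta)\sqrt N.\qquad∎$$

### 3.2 Removing Dependence by Added Noise

**Lemma S.4.** *Let $N\le N_0$, $\gamma\in[1/N_0,1/4]$, $\zeta\ge1$ and $C(k\log N_0+\zeta^2/\gamma^2)\le K\le N_0$. Let $G$ be an $N\times k$ standard Gaussian matrix, and let the random vectors $\alpha\in\mathbb R^k$ and $\xi\in\mathbb R^N$ depend on it arbitrarily. Let $b\sim N(0,I_N)$ be independent of $(G,\alpha,\xi)$, and put*

$$y=G\alpha+\xi+\gamma b.$$

*Fix a Borel map $\varphi:\mathbb R^N\to\mathbb R^N$. For each $s\in[\gamma,1+\gamma]$, fix a Borel set $\mathcal B_s$ of $N(0,s^2I)$-measure at most $2e^{-K}$.*

*Outside an event of probability $N_0^{-10}$, the following holds. If $\|\alpha\|^2\le1+\gamma^2$ and $\|\xi\|\le\zeta$, then for some $s\in[\gamma,1+\gamma]$ we have $y\notin\mathcal B_s$ and*

$$\big\|[G,b]^T\varphi(y)-\chi\cdot(\alpha,\gamma)\big\|\le C\sqrt K\,\|\varphi(y)\|,\qquad\text{where }\chi=\langle y,\varphi(y)\rangle/s^2.\tag{S.5}$$

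*Proof.* Let $\mathcal N$ be an $N_0^{-4}$-net of the ball of radius $\sqrt{1+\gamma^2}$, with $\log|\mathcal N|\le Ck\log N_0$.

For $a\in\mathcal N$, put $s^2=\|a\|^2+\gamma^2$ and $y_a=Ga+\gamma b\sim N(0,s^2I)$. The matrix $[G,b]-y_a(a,\gamma)^T/s^2$ is independent of $y_a$, and it is a standard Gaussian matrix times a projection of rank $k$. By (F2), with probability at least $1-3e^{-K}$, both conclusions hold with $(y_a,a)$ in place of $(y,\alpha)$.

Let $F$ be the set of pairs $(G,b)$ for which this fails for some $a$, or for which $\|[G,b]\|_{\rm op}>N_0$. Then $\mathbb P(F)\le4|\mathcal N|e^{-K}$.

Suppose now that $\alpha$ and $\xi$ obey the stated bounds and that $\|G\|_{\rm op}\le N_0$. The last condition fails with probability at most $e^{-K}$. Let $a$ be the net point nearest to $\alpha$, and put

$$b'=b+(\xi+G(\alpha-a))/\gamma.$$

Then $y=Ga+\gamma b'$. Given $(G,\alpha,\xi)$, the vector $b'$ is a standard Gaussian shifted by at most $2\zeta/\gamma$. Apply Cauchy–Schwarz to its likelihood ratio, and then Jensen's inequality over $G$. The probability that these conditions hold and $(G,b')\in F$ is at most

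$$e^{2\zeta^2/\gamma^2}\,\mathbb P(F)^{1/2}\le e^{-K/4}.$$

Otherwise both conclusions hold with $(a,b')$ in place of $(\alpha,b)$. Replacing $b'$ by $b$ in (S.5) costs at most $2\zeta\|\varphi(y)\|/\gamma$. Replacing $a$ by $\alpha$ costs at most $N_0^{-4}|\chi|\le\|\varphi(y)\|$. ∎

### 3.3 Two Entropy Bounds

In this subsection, $E_1$ is uniform on the matrices with singular values $x_0\in\mathcal W$. Put $\mathsf H(t)=\mathrm H(E_1+\sqrt tG)$ and $\mathsf N=\mathsf N_{x_0}$.

**Lemma S.5 (entropy of the noise).** *For $0<t_0<t_1$,*

$$2\big[\mathsf H(t_1)-\mathsf H(t_0)\big]\le\int_0^{t_1}\mathsf N(t)\frac{dt}t+2\sqrt{m\mathsf N(t_1)}+m\log\frac{2\pi e^2m^2t_1}{t_0}.$$

*Proof.* By (F1), the function

$$c_{mn}^{-1}e^{-\mathcal V(y)}(2\pi t_1)^{-m/2}e^{-\|y-x(t_1)\|^2/(2t_1)}$$

has integral at most one over $\mathbb R^{m\times n}$. Entropy is at most cross-entropy. Concavity of $\mathcal V$ and Lemma S.2 therefore give

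$$\mathsf H(t_1)\le\log c_{mn}+\mathcal V(x(t_1))+\sqrt{m\mathsf N(t_1)}+\tfrac m2\log(2\pi et_1).$$

For a bound in the other direction, let $E_2$ have the singular vectors of $E_1$ and singular values $x_0+\sqrt{t_0}z$. Here $z$ consists of the order statistics of $m$ independent uniforms on $[0,1]$. Since $\mathcal V(x_0+\sqrt{t_0}z)\ge\mathcal V(x_0)$, the density of $E_2$ is at most

$$q=\frac{m!\,t_0^{-m/2}}{c_{mn}e^{\mathcal V(x_0)}}.$$

The density of $E_2+\sqrt{t_0}G$ obeys the same bound. By joint convexity, the relative entropy of $E_1+\sqrt{t_0}G$ with respect to $E_2+\sqrt{t_0}G$ is at most $\mathbb E\|E_1-E_2\|^2/(2t_0)\le m/2$. Hence $\mathsf H(t_0)\ge-\log q-m/2$.

Subtract the two bounds, and use $\mathcal V(x(t_1))-\mathcal V(x_0)=\frac12\int_0^{t_1}\mathsf N(t)\,dt/t$. ∎

The next lemma is an interpolation bound of the type in [25, 26]. We derive it from (F5), which avoids any need for overlap concentration.

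**Lemma S.6 (entropy of the posterior).** *Let $Y=A\theta+E_1+\sqrt{t_0}G$, where $A$ is an $M\times P$ standard Gaussian matrix, $\theta\sim N(0,\nu I_P)$, and all terms are independent. For $0<t\le P\nu$,*

$$2\mathrm H(\theta\mid Y,A)\ge P\log\frac{2\pi e^2t}{P}-\frac t\nu-2\big[\mathsf H(t_0+t)-\mathsf H(t_0)\big]-3\sqrt P\,\ell,$$

*where $\ell=\log(1+\nu M/t_0)$.*

*Proof.* Let $a_i$ be the columns of $A$, and let $g_i$ be independent standard normals. For $s\ge t_0$ and $v\ge0$, define

$$H_j(v,s)=\mathrm H\Big(E_1+\sqrt sG+\sqrt v\sum_{i\le j}g_ia_i\ \Big|\ A\Big).$$

Let $\xi_j$ be the corresponding score given $A$, and let $J_j=\mathbb E\|\xi_j\|^2\le M/t_0$. By (F5) and exchangeability of the columns,

$$\partial_sH_j=\tfrac12J_j,\qquad \partial_vH_j=\tfrac j2\,\mathbb E\langle a_j,\xi_j\rangle^2.$$

Take a convex combination of the two conditional expectations in (F5). Since $a_j$, $g_j$ and $\xi_{j-1}$ are independent, every $c\in[0,1]$ gives

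$$\mathbb E\langle a_j,\xi_j\rangle^2\le c^2J_{j-1}+(1-c)^2/v.\tag{S.6}$$

Optimizing over $c$ also shows that the left side is at most $1/(v+t_0/M)$.

Let $q=\lceil\sqrt P\rceil$, and let $\bar H$ be the average of $H_j$ over $P-q<j\le P$. Choose

$$b=\frac Pt-\frac1\nu,\qquad c(v)=\frac1{1+bv},\qquad s(v)=t_0+P\int_v^\nu c(u)^2\,du.$$

Then $s(\nu)=t_0$ and $s(0)=t_0+t$. Use the optimized bound for the smallest index $j$, and (S.6) with $c=c(v)$ for the others. The terms containing $J_{j-1}$ are cancelled by $s'(v)\,\partial_s\bar H$. This leaves

$$2\frac d{dv}\bar H(v,s(v))\le P\,\frac{(1-c(v))^2}{v}+\frac{P}{q\,(v+t_0/M)}.$$

Integration over $[0,\nu]$ gives

$$2\bar H(\nu,t_0)\le2\mathsf H(t_0+t)+P\log\frac{P\nu}t-P+\frac t\nu+\frac Pq\,\ell.$$

At $(\nu,t_0)$, the difference $H_j-H_{j-1}$ is the information about $g_j$ in the $j$-th observation, given $A$. Revealing $E_1$ and the other $g_i$ shows that it is at most $\ell/2$. Thus $2H_P\le2\bar H+q\ell$ there. The lemma now follows from

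$$\mathrm H(\theta\mid Y,A)=\tfrac P2\log(2\pi e\nu)-H_P(\nu,t_0)+\mathsf H(t_0).\qquad∎$$

## 4 Proofs of Theorems 1, 2 and Corollary 1

### 4.1 Proof of Theorem 1

Condition on $E,\theta_*,\theta_0$ and $\rho_0$. Put $N_0=M+p$, $L=T\log N_0$ and $\Delta_t=\theta_*-\theta_t$. To define all variables for $t<T$, let the loop continue after it returns, with $\mu_t$ replaced by $\max(\mu_t,1/\tau_t)$ in lines 5 and 6. We write $O(a)$ for a quantity of norm at most $Ca$.

**Step 1: Gaussian representation.** This step is a version of the conditioning arguments in [11, 13, 14]. Let

$$A=[\mathcal X,B_0,\dots,B_{T-1}]\in\mathbb R^{M\times(p+T)},\qquad \bar\Delta_t=(\Delta_t,\gamma\rho_te_t).$$

The algorithm depends on $A$ only through $A\bar\Delta_0,\ A^T\Psi_0,\ A\bar\Delta_1,\dots$, in that order.

Apply Gram–Schmidt to $(\bar\Delta_t)$ and $(\Psi_t)$ to obtain orthonormal sequences $(u_t)$ and $(v_t)$. The $\bar\Delta_t$ are linearly independent. If $\Psi_t$ lies in the span of the earlier $v_j$, take any new orthogonal unit vector as $v_t$. A capital letter with index $t$ denotes the matrix of columns $0,\dots,t$.

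Let $\Xi$ be an independent $T\times T$ standard Gaussian matrix, and define

$$g_t=(I-V_{t-1}V_{t-1}^T)Au_t+\sum_{j<t}\Xi_{jt}v_j,\qquad z_t=(I-U_tU_t^T)A^Tv_t+\sum_{i\le t}\Xi_{ti}u_i.$$

Given the past, the block of $A$ orthogonal to all earlier queries is still standard Gaussian. Each entry of $\Xi$ is used once. Hence $g_0,z_0,g_1,z_1,\dots$ are independent standard Gaussian vectors.

For $j<i$ we have $v_j^TAu_i=\langle z_j,u_i\rangle$ and $\langle g_i,v_j\rangle=\Xi_{ji}$. For $j\ge i$ we have $v_j^TAu_i=\langle g_i,v_j\rangle$ and $\langle z_j,u_i\rangle=\Xi_{ji}$. With the unit vector $\beta_t=V_t^T\Psi_t$, these identities give

$$A\bar\Delta_t=G_tU_t^T\bar\Delta_t+V_{t-1}Z_{t-1}^T\bar\Delta_t+O(\|\Xi\|_{\rm op}\|\bar\Delta_t\|),\tag{S.7}$$

$$A^T\Psi_t=Z_t\beta_t+U_t\big(G_t^T\Psi_t+O(\|\Xi\|_{\rm op})\big).\tag{S.8}$$

Let $Z_t'$ and $Z_t''$ be the first $p$ and the last $T$ rows of $Z_t$. With probability at least $1-N_0^{-10}$, for all $t$,

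$$\|\Xi\|_{\rm op}+\|Z_t''\|_{\rm op}\le C\sqrt L,\qquad|\langle b_t,\Delta_t\rangle|\le C\sqrt L\,\|\Delta_t\|.$$

We work on this event, and outside the exceptional events of at most $2T$ applications of Lemma S.4. The total failure probability is below $M^{-5}$.

**Step 2: the $\theta$-step.** Suppose that $\|\Delta_j\|\le\rho_j$ for all $j\le t$, and that $\mu_t\ge1/\tau_t$.

By (S.8), $A^T\Psi_t=Z_t\beta_t+\sum_{j\le t}a_j^*\bar\Delta_j$ for some numbers $a_j^*$. The coordinate belonging to $B_j$ shows that $a_{tj}-a_j^*=(Z_t''\beta_t)_j/(\gamma\rho_j)$. The first $p$ coordinates then give

$$\mathcal X^T\Psi_t+\sum_{j\le t}a_{tj}\theta_j=\mu_t\theta_*+Z_t'\beta_t-\sum_{j\le t}(Z_t''\beta_t)_j\frac{\Delta_j}{\gamma\rho_j}.$$

The last sum is $O(L/\gamma)$. This bound does not involve any remainder from earlier rounds, so the remainders do not accumulate.

The argument of $\Pi$ in line 5 is therefore

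$$\theta_*+\tau_t(Z_t'\alpha+\xi+\gamma b_t),\qquad \alpha=\frac{\beta_t}{\mu_t\tau_t},\quad\|\alpha\|\le1,\quad\xi=O(L/\gamma),$$

and $b_t$ is independent of $(Z_t',\alpha,\xi)$. Apply Lemma S.4 with

$$K_1=CL^2/\gamma^4,\qquad\varphi(y)=\theta_*-\Pi(\theta_*+\tau_ty),\qquad\mathcal B_s=\{\|\varphi\|>\rho_{t+1}\}.$$

To check its hypothesis, note that convexity of $\mathcal K$ gives $\|\varphi(y)\|\le\tau_t\sup_{u\in\mathcal C}\langle y,u\rangle_+$. If $y\sim N(0,s^2I)$ with $s\le1+\gamma$, then with probability at least $1-e^{-K_1}$ this is at most

$$\tau_t(1+\gamma)\big(w+\sqrt{2K_1}\big)\le\tau_t(1+\gamma)^2\sqrt d\le\rho_{t+1}.$$

The lemma yields $\|\Delta_{t+1}\|\le\rho_{t+1}$. By induction, $\|\hat\theta-\theta_*\|\le\hat\rho$.

Eliminating $\chi$ from (S.5) also gives

$$Z_t'^T\Delta_{t+1}=\alpha\,\langle b_t,\Delta_{t+1}\rangle/\gamma+O(\sqrt{K_1}\rho_{t+1}/\gamma).$$

Line 6 says that $o_{t+1}\beta_t=\alpha\langle b_t,\Delta_t-\Delta_{t+1}\rangle/\gamma$. Adding the two,

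$$Z_t'^T\Delta_{t+1}+o_{t+1}\beta_t=O(L\rho_{t+1}/\gamma^3).\tag{S.9}$$

**Step 3: the algorithm does not stop early.** Suppose that round $t$ is reached and that $N:=\mathsf N_E(\rho_t^2)\ge(1+\epsilon)d$. Combine (S.7) with (S.9) for the previous round, using $\Psi_{t-1}=V_{t-1}\beta_{t-1}$. These memory terms are absent when $t=0$. We obtain

$$\hat E_t=E+\rho_t(G_t\alpha+\xi+\gamma B_t'),\qquad\alpha=U_t^T\bar\Delta_t/\rho_t,\qquad\xi=O(L/\gamma^3).$$

Here $\|\alpha\|^2\le1+\gamma^2$, and $B_t'$ is independent of $(G_t,\alpha,\xi)$. Apply Lemma S.4 with

$$K_2=CL^2/\gamma^8,\qquad\varphi(y)=\mathsf S_\lambda(E+\rho_ty),\qquad\mathcal B_s=\big\{\langle y,\varphi(y)\rangle<(1-3\gamma)s^2\sqrt N\big\}.$$

For $s\in[\gamma,1+\gamma]$, Lemma 1 gives $\mathsf N_E(s^2\rho_t^2)\ge s^2N/(1+\gamma)^2$. Since $d\ge C\gamma^{-12}(m+K_2)$, Lemma 2 applies at noise level $s\rho_t$ with $\delta=\gamma^2/s\le\gamma$. It gives the required bound on the measure of $\mathcal B_s$.

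We conclude that $G_t^T\Psi_t=\chi\alpha+O(\sqrt{K_2})$ for some $\chi\ge(1-3\gamma)\sqrt N$. The last $T$ coordinates of (S.8) now read

$$\big(\langle B_j,\Psi_t\rangle\big)_j=\chi\gamma e_t+O(\sqrt{K_2}).$$

Since $\rho_t\le\rho_j$ for $j\le t$, it follows that

$$\rho_t\mu_t\ge\chi-\frac{C\sqrt{TK_2}}\gamma\ge\big((1-3\gamma)\sqrt{1+\epsilon}-\gamma\big)\sqrt d\ge(1+4\gamma)\sqrt d.$$

So the algorithm does not return in round $t$.

If it does return at some $t<T$, then $\mathsf N_E(\rho_t^2)<(1+\epsilon)d$. By Lemma 1, $\rho_t^2<\mathsf R_E((1+\epsilon)d)$. This proves (6). ∎

### 4.2 Proof of Theorem 2

We bound the posterior entropy from below by interpolation and from above by running Algorithm 1. The two bounds leave no room for a better estimator. This is an area argument in the spirit of [26, 27].

Scale so that $\sigma=1$. Put $\nu=\kappa^2M^2$, $\Lambda=\log(\kappa M)$ and $\delta=c_0\epsilon^3/\Lambda$, where $c_0$ is a small absolute constant. Write $\theta$ for $\theta_*$; in this proof $\theta_j$ denotes its $j$-th coordinate. By applying the estimator after a random permutation of the columns, we may assume that it is permutation equivariant in law.

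**Step 1: fixing the spectrum.** Let $t_0=M^{-20}$. Split the noise as $E=E_1+\sqrt{t_0}G$, where $E_1=E_0+\sqrt{1-t_0}\,G'$ and $G,G'$ are independent.

Conditionally on $E_0$, apply Lemma S.3 to $E_1$ with $\mathcal Ty=y+M^{-1}(e_i+\dots+e_m)$. With $y_0=0$, we have $\mathcal J\ge M^{-1}/(y_i-y_{i-1})$. On the event $\|G'\|\le2\sqrt M$, the exponential factor is at least an absolute constant. Hence

$$\mathbb P(y_i-y_{i-1}\le M^{-3})\le CM^{-2}.$$

By a union bound and (S.1), with probability at least $1-\epsilon/4-C/M$, the vector $x_0=\operatorname{sv}(E_1)$ satisfies

$$\|x_0\|\le\kappa M,\qquad\|\nabla\mathcal V(x_0)\|^2\le M^9.$$

Condition on such an $x_0$. Then $E_1$ is as in Section 3.3 of this supplement. Write $\mathsf R=\mathsf R_{x_0}$. By Lemma 1 and Corollary 2(a) with $r=0$,

$$uM^{-9}\le\mathsf R(u)\le\nu\quad\text{and}\quad\mathsf N(\mathsf R(u))=u\qquad\text{for }0<u\le(1-\epsilon/4)p.\tag{S.10}$$

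Suppose that $\|G\|\le2\sqrt M$, which fails with probability at most $e^{-M/2}$. For $u\ge7$ in the range of (S.10), use (S.3) at $t=\mathsf R(u)$ with parameter $1/M$. It gives $\sqrt{\mathsf N_E(t)}\ge(1-3/M)\sqrt u$, and hence

$$\mathsf R_E(u-6)\le\mathsf R(u).\tag{S.11}$$

Let $j_0=(1-3\epsilon/4)p$ and $B=\{\|\hat\theta-\theta\|^2\le\mathsf R(j_0)\}$. By (S.11), it suffices to show that $\mathbb P(B)\le\epsilon/4$.

Let $P=\lfloor(1-\epsilon/2)p\rfloor$. Let $\mathcal F$ consist of $Y$, $\mathcal X$, $\theta_{>P}$ and all auxiliary random seeds. Put $H=\mathrm H(\theta_{\le P}\mid\mathcal F)$. After subtracting the known columns, $H$ is the entropy in Lemma S.6.

**Step 2: lower bound on $H$.** Let $t_1=\mathsf R(P)$. By Lemma 1, $\mathsf N(t)\ge u$ exactly when $t\ge\mathsf R(u)$. Therefore

$$\int_0^{t_1}\mathsf N(t)\frac{dt}t=\int_0^P\log\frac{t_1}{\mathsf R(u)}\,du.$$

This identity is where monotonicity closes the gap between the two theorems. Apply Lemma S.6 with $t=t_1-t_0$, and then Lemma S.5. Using (S.10) and $\int_0^P\log u\,du=P\log(P/e)$, we obtain

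$$2H\ge\int_0^P\log\frac{2\pi e\,\mathsf R(u)}u\,du-C\sqrt{mp}\,\Lambda.\tag{S.12}$$

**Step 3: upper bound on $H$.** For each $j\le P$, subtract the contribution of $\theta_{>j}$ from $Y$, and run Algorithm 1 on the first $j$ columns. Use $\mathcal K=\mathbb R^j$, accuracy $\delta$, $d=j+\delta p$, start $0$, $\rho_0^2=4M\nu$ and $T=\lceil C\Lambda/\delta\rceil$. Call the output $\tilde\theta^{(j)}$.

The assumption on $p$ ensures that Theorem 1 applies. Put $r_j=\mathsf R(j+4\delta p)$. By (6), (S.10) and (S.11), the event

$$F_j=\{\|\tilde\theta^{(j)}-\theta_{\le j}\|^2>r_j\}$$

has probability at most $CM^{-5}$. Let $F=\bigcup_jF_j$.

Let $S$ record which of $F$, $B\setminus F$ and their complement occurs. The chain rule gives

$$H\le\log3+\sum_{j\le P}\mathrm H(\theta_j\mid\mathcal F,\theta_{>j},S).$$

For any $m_j$ and $v_j>0$ that are measurable with respect to this conditioning, the $j$-th term is at most

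$$\tfrac12\,\mathbb E\big[\log(2\pi v_j)+(\theta_j-m_j)^2/v_j\big].$$

We choose

$$(m_j,v_j)=\begin{cases}(0,\ \nu)&\text{on }F,\\ (\hat\theta_j,\ \mathsf R(j_0)/p)&\text{on }B\setminus F,\text{ if }j>j_0,\\ (\tilde\theta_j^{(j)},\ r_j/j)&\text{otherwise.}\end{cases}$$

Permutation symmetry gives $\mathbb E[(\hat\theta_j-\theta_j)^21_B]\le\mathbb P(B)\,\mathsf R(j_0)/p$. Symmetry among the first $j$ coordinates gives, for $B'\in\{B,B^c\}$,

$$\mathbb E\big[(\tilde\theta_j^{(j)}-\theta_j)^21_{B'\setminus F_j}\big]\le\mathbb P(B')\,r_j/j.$$

Hence $\mathbb E[(\theta_j-m_j)^2/v_j]\le1+\sqrt{3\mathbb P(F)}$.

There are at least $\epsilon p/5$ indices $j\in(j_0,P]$. For each of them, Lemma 1 gives $\mathsf R(j_0)/p\le(1-3\epsilon/4)\,r_j/j$. Since $\mathbb P(F)\le CM^{-4}$, summing over $j$ yields

$$2H\le\sum_{j\le P}\log\frac{2\pi e\,r_j}j-\frac{\epsilon^2p}7\,\mathbb P(B)+C.$$

The function $\log\mathsf R$ is nondecreasing. By (S.10), it is $O(\Lambda)$ for $u\ge1$, and its integral over $(0,1)$ is also $O(\Lambda)$. Thus $\sum_{j\le P}\log r_j\le\int_0^P\log\mathsf R(u)\,du+C\delta p\Lambda$. Also $\sum_{j\le P}\log j\ge\int_0^P\log u\,du$. Therefore

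$$2H\le\int_0^P\log\frac{2\pi e\,\mathsf R(u)}u\,du-\frac{\epsilon^2p}7\,\mathbb P(B)+C\delta p\Lambda.\tag{S.13}$$

Comparing (S.12) with (S.13),

$$\mathbb P(B)\le C\epsilon^{-2}\Lambda\big(\delta+\sqrt{m/p}\big)\le\epsilon/4.\qquad∎$$

### 4.3 Proof of Corollary 1

After transposition if needed, $m<n$, and so $m=o(M)$. Write $E=E_0+\sqrt c\,G$ with independent Gaussian terms. Let $\tilde x$ be the flow started at $\operatorname{sv}(E_0)$, evaluated at time $c$.

Lemma S.2 gives $\|\operatorname{sv}(E)-\tilde x\|=O_P(\sqrt m)$. The Gaussian Poincaré inequality, applied to each singular value, gives $\|\operatorname{sv}(E)-\bar x\|=O_P(\sqrt m)$. By (S.3) and the bound $\mathsf N\le M$, the three functions $\mathsf N_E/M$, $\mathsf N_{\bar x}/M$ and $\mathsf N_{\tilde x}/M$ differ by $o_P(1)$, uniformly for $t\ge c^2/8$.

The semigroup property of the flow gives

$$\mathsf N_{\tilde x}(t)=\frac t{t+c}\,\mathsf N_{E_0}(t+c).$$

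By Lemma 1, this is at most $Mt/c$, and its logarithm has slope at least $c/(t+c)$ as a function of $\log t$.

Let $\epsilon'\le c/2$. The upper bound $Mt/c$ and Corollary 2(a) with $r=0$ show that, with probability $1-o(1)$, both $r_*$ and $\mathsf R_E((1\pm\epsilon')p)$ lie in a compact subinterval of $(0,\infty)$ depending only on $c$. The slope is bounded below on that interval. Hence

$$\mathsf R_E((1\pm\epsilon')p)/r_*=1+O_c(\epsilon')+o_P(1),$$

uniformly over $\Sigma_*$. Choose $\epsilon'\le\epsilon$ small in terms of $c$ and $\epsilon$.

Part (a) follows from Theorem 1 with accuracy $\epsilon'$, $d=p$, $\theta_0=0$, $\rho_0=M^3$ and $T=\lceil C\log M/\epsilon'\rceil$.

For (b), rotate the covariance by a Haar matrix and apply Theorem 2 with accuracy $\epsilon'$, $\sigma^2=c$ and $\kappa=2\sqrt M/c$. The prior puts mass $1-o(1)$ on $\|\theta_*\|\le M^3$, and $r_*$ does not depend on the rotation. Averaging gives the required $\theta_*$ and $\Sigma_*$. ∎
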